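\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{url}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On the Fewest Branching Variables in the Global Optimization $\alpha$BB Method with Gerschgorin Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$BB method has to branch only on the variables that receive a nonzero parameter $\alpha_i$ in the objective or in some constraint. Given rational interval Hessians, we ask how to choose the Gerschgorin scaling vectors so that these variables are as few, or as cheap, as possible. Suppose that each variable enters at most $\Delta$ functions nonlinearly. We give a deterministic polynomial time algorithm with approximation factor $2\ln\Delta+O(\ln\ln(\Delta+2))$, independent of the dimension and of the matrix entries. Under the Unique Games Conjecture, the factor $2\ln\Delta-O(\ln\ln\Delta)$ is NP-hard to achieve for large fixed $\Delta$. The leading term is then optimal, and it is twice the one for linear covering constraints. If the Gerschgorin test is replaced by the exact convexity test, every constant factor is NP-hard to achieve already for one quadratic function.
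\end{abstract}

\section{Introduction}

A branch \& bound method for global optimization splits a box into pieces and relaxes the objective and the constraints on each piece. Its running time depends on the tightness of the relaxations. It also depends, in general exponentially, on the number of variables along which the box is split. Reduced space methods try to keep this number small \cite{EppPis1997}.

We study this number for the $\alpha$BB method \cite{AdjDal1998,AndMar1995}. A twice differentiable function $f$ on a box $[\underline{x},\overline{x}]\subset\R^n$ is underestimated there by
$$
f(x)-\sum_{i=1}^n\alpha_i(\overline{x}_i-x_i)(x_i-\underline{x}_i),\qquad\alpha\geq0.
$$
The largest error, called the separation distance, equals $\sum_i\alpha_ir_i^2$, where $r=\frac12(\overline{x}-\underline{x})$. Let the intervals $[\underline{h}_{ik},\overline{h}_{ik}]$ form a symmetric enclosure of the Hessian of $f$ on the box, and define a matrix $H$ by
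$$
h_{ii}:=\underline{h}_{ii},\qquad h_{ik}:=-\max\{|\underline{h}_{ik}|,|\overline{h}_{ik}|\}\quad(i\neq k).
$$
This is a symmetric \emph{Z-matrix}, that is, its off-diagonal entries are nonpositive. By Gerschgorin's theorem, every scaling vector $d>0$ gives a convex underestimator through
\begin{align}\label{alpha}
\alpha_i:=\max\{0,\,-(Hd)_i/(2d_i)\}.
\end{align}
Hlad\'{\i}k \cite{Hla2015} asked which $d$ is best. For the separation distance he gave optimality conditions and two improvement procedures. Other refinements of \eqref{alpha} also aim at a smaller error \cite{NerAdj2019,SkjWes2014}.

The scaling vector also decides which $\alpha_i$ vanish. Let $f_1,\dots,f_m$ be the functions to be underestimated. Let $V_j$ be the set of variables in which $f_j$ is nonlinear, meaning the nonzero rows of its interval Hessian, and let $H^j$ be its Z-matrix, indexed by $V_j$. We call $S\subseteq\{1,\dots,n\}$ a \emph{branching set} if every $f_j$ has a scaling vector for which $\alpha_i=0$ for all $i\notin S$. Splitting only the variables in $S$, we bring all separation distances below $\eps$ with $O(\eps^{-|S|/2})$ boxes. Thus the choice of the scaling affects the exponent in this bound. We look for a branching set of least cost $c(S)=\sum_{i\in S}c_i$, and we put
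$$
\Delta:=\max_i|\{j:\ i\in V_j\}|\leq m.
$$

Several related problems have been studied. Berthold and Gleixner \cite{BerGle2014} fix the fewest variables that make a problem linear, which is a vertex cover problem. For $m=1$ our problem amounts to deleting rows and columns of a Z-matrix until it is positive definite. This includes raising the smallest eigenvalue of a grounded Laplacian, which is NP-hard \cite{ZhoWan2021}, and bringing the spectral radius of a graph below a threshold. For the latter, Saha et al.\ \cite{SahAdi2015} obtain factors polylogarithmic in $n$ while exceeding the threshold by a factor $1+\eps$. Clark et al.\ \cite{ClaHou2018} treat one general symmetric matrix by a submodular reformulation, with a guarantee that depends on the data. For many constraints, the closest results concern linear covering constraints. If each variable occurs in at most $\Delta$ of them, the factor $\ln\Delta+O(\ln\ln\Delta)$ is achievable \cite{CheQua2019}, and $\ln\Delta-O(\ln\ln\Delta)$ is NP-hard \cite{Tre2001}.

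In this paper, we approximate the cheapest branching set in polynomial time within the factor
\begin{align}\label{rho}
\rho(\Delta)=2\ln\Delta+16\ln\ln(\Delta+2)+O(1)
\end{align}
for arbitrary rational data (Theorem~\ref{thmMain}). The Gerschgorin conditions are met exactly. Under the Unique Games Conjecture, it is NP-hard to improve the leading constant $2$ (Theorem~\ref{thmHard}). We also compute a uniform grid whose size is bounded in terms of the best cover by arbitrary boxes (Corollary~\ref{corGrid}). Finally, we show that no factor depending only on $\Delta$ is possible for the exact convexity test unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{propExact}). Throughout, the interval Hessians are fixed and are not recomputed on sub-boxes.

\section{Computation of a branching set}

In this section, $H$ is a symmetric Z-matrix indexed by a set $V$, and $H_T$ is its principal submatrix on $T$. Products, quotients, minima $\wedge$ and maxima $\vee$ of vectors are entrywise, and $\clip(t):=\min\{1,\max\{0,t\}\}$. Statements about running time refer to rational data. We write
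$$
q(y):=y^THy,\qquad E_z(\varphi):=\sum_{i<k}|h_{ik}|z_iz_k(\varphi_i-\varphi_k)^2\quad(z\geq0).
$$
Expanding the squares gives the classical identity
\begin{align}\label{ground}
q(z\varphi)=\sum_iz_i(Hz)_i\varphi_i^2+E_z(\varphi).
\end{align}
We also use the well-known submodularity of $q$,
\begin{align}\label{submod}
q(y\wedge y')+q(y\vee y')\leq q(y)+q(y'),
\end{align}
and the fact that a positive definite Z-matrix has a nonnegative inverse \cite{BerPle1994}.

\subsection*{Admissible sets}

The scaling with the smallest separation distance may give the worst branching set.

\begin{example}
Let $f(x)=\frac12\|x\|^2-2x_1(x_2+\dots+x_n)$ on $[-1,1]^n$, $n\geq2$. Since $H\one<0$, the vector $d=\one$ minimizes the separation distance \cite{Hla2015}, and it makes all $\alpha_i$ positive. For $d=(1,2,\dots,2)^T$, only $\alpha_1$ is positive.
\end{example}

We call $S$ \emph{admissible} for $H$ if $H_{V\setminus S}$ is positive definite. The empty matrix counts as positive definite.

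\begin{proposition}\label{propAdm}
If $S$ is admissible, then a vector $d>0$ with $\alpha_i=0$ for all $i\notin S$ can be computed in polynomial time. Conversely, if such a $d$ exists, then $H_{V\setminus S}\succeq0$. If in addition $H$ is irreducible and not positive semidefinite, then $S$ is admissible.
\end{proposition}

\begin{proof}
Let $S$ be admissible. By the Schur complement criterion, adding a large enough number to the diagonal entries in $S$ gives a positive definite matrix $M$. Then $d:=M^{-1}\one>0$, and $(Hd)_i=1$ for $i\notin S$.

Conversely, the matrix $M:=H+2\diag(\alpha)$ satisfies $Md\geq0$. If $y$ vanishes on $S$, then $q(y)=y^TMy\geq E_d(y/d)\geq0$ by \eqref{ground}. For irreducible $H$, the equality $q(y)=0$ forces $y/d$ to be constant. If $H\not\succeq0$, then $S$ meets $V$, so this constant is zero.
\end{proof}

We split each $H^j$ into irreducible blocks, which does not change $\Delta$. A positive semidefinite block can be discarded, since $d=H^{-1}\one$ or a positive kernel vector gives $\alpha=0$ on it. Hence it suffices to find a cheap set that is admissible for each of several Z-matrices.

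A linear covering constraint $\sum_{i\in S}a_i>b$ with $a>0$ is of this kind. It corresponds to the form $\sum_ia_i(y_i-y_0)^2-by_0^2$, where the index $0$ has a prohibitive cost. The next example is the source of the additional factor two.

\begin{example}\label{exCells}
Take a graph on a vertex set $U$ and disjoint nonempty index sets $C_u$, $u\in U$, called cells. Let $t_u$ denote the entry of $y$ at one fixed index of $C_u$, and put
$$
q(y):=\sum_{u\in U}\Big(t_u^2+5|U|^2\sum_{i\in C_u}(y_i-t_u)^2\Big)-3\sum_{\text{edges }uu'}t_ut_{u'}.
$$
Let $W$ be the set of $u$ such that $S$ meets $C_u$. If $W$ misses an edge, then the indicator vector of its two cells vanishes on $S$ and has $q=-1$. Suppose now that $W$ is a vertex cover and that $y$ vanishes on $S$. Then
$$
q(y)\geq\|t\|^2+5|U|^2\|t_W\|^2-3|U|\,\|t_W\|\,\|t\|\geq\tfrac12\|t\|^2,
$$
and $q(y)=5|U|^2\|y\|^2$ when $t=0$. So $S$ is admissible, and is a branching set, exactly when $W$ is a vertex cover.
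\end{example}

\subsection*{The separation distance}

For $r\geq0$, let $r^S$ be the vector $r$ with the entries in $S$ replaced by zeros. Define
$$
D(r):=\max\{-q(y):\ 0\leq y\leq r\},\qquad g_v(r):=D(r)-D(r^{\{v\}})\geq0.
$$
By part (b) below, $D(r)/2$ is the least value of $\sum_i\alpha_ir_i^2$ over $\alpha\geq0$ with $H+2\diag(\alpha)\succeq0$, provided $r>0$. This is the objective studied in \cite{Hla2015}, where the scaling vector is lowered in order to reach $Hd\leq0$. Parts (a) and (b) belong to the standard theory of Z-matrices \cite{CotVei1972,KimKoj2003}. Part (c) is Wolsey's inequality for submodular covering \cite{Wol1982}. A similar partial maximization is used for density deletion in \cite{ChaChe2025}.

\begin{proposition}\label{propD}
Let $r\geq0$ have support $T$.
\begin{enumerate}[(a)]
\item
The polytope $\{y:\ 0\leq y\leq r,\ Hy\leq0\}$ has a greatest element $z$, and $D(r)=-q(z)=\sum_i\kappa_i$, where $\kappa_i:=-z_i(Hz)_i\geq0$. In particular, $z$ and $D(r)$ are computable by linear programming.
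\item
The numbers $a_i:=\kappa_i/r_i^2$, $i\in T$, satisfy $H_T+\diag(a)\succeq0$ and $\sum_{i\in T}a_ir_i^2=D(r)$.
\item
If $H_{V\setminus S}\succeq0$, then the indicator vector $p$ of $S$ satisfies
\begin{align}\label{cover}
\sum_{v\in V}p_vg_v(r)\geq D(r).
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The polytope is closed under $\vee$, so the maximizer $z$ of $\one^Ty$ is its greatest element. Let $y$ attain $D(r)$. Then $(Hy)_i\leq0$, by optimality if $y_i>0$ and by the sign pattern if $y_i=0$. Hence $y=z\varphi$ with $0\leq\varphi\leq\one$, and \eqref{ground} gives $-q(y)\leq\sum_i\kappa_i=-q(z)$.

(b) If $z_i<r_i$, then $(Hz)_i=0$, since otherwise $z_i$ could be increased. Therefore $(Hz)_i+a_iz_i=0$ for all $i\in T$. Let $P$ be the support of $z$. By \eqref{ground}, the block of $H_T+\diag(a)$ on $P$ is positive semidefinite. For $i\in T\setminus P$, the equation $(Hz)_i=0$ says that $h_{ik}=0$ for all $k\in P$. Finally, $H_{T\setminus P}\succeq0$. Otherwise some small $y\geq0$ supported on $T\setminus P$ would have $q(y)<0$, and then $-q(z+y)>D(r)$.

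(c) Applying \eqref{submod} to maximizers gives $D(r^R)+D(r^{\{v\}})\leq D(r^{R\cup\{v\}})+D(r)$ for all $R$ and $v$. By induction, $D(r)-D(r^S)\leq\sum_{v\in S}g_v(r)$. Moreover, $D(r^S)=0$.
\end{proof}

Notice also that, by \eqref{ground}, every $f\in[0,1]^V$ with $f_v=0$ satisfies
\begin{align}\label{gain}
g_v(r)\leq D(r)+q(zf)=\sum_i\kappa_i(1-f_i^2)+E_z(f),
\end{align}
with equality if $zf$ attains $D(r^{\{v\}})$.

\subsection*{Rounding a diagonal shift}

A diagonal shift can be converted into an admissible set. The cost bound below is a weighted sum of ridge leverage scores. It is in the spirit of determinantal sampling \cite{DerKha2020} and of the barrier method \cite{BatSpi2012}.

\begin{proposition}\label{propRound}
Let $c>0$, $a\geq0$ and $A:=H+\diag(a)\succ0$. An admissible set $S$ with $c(S)\leq\sum_ic_ia_i(A^{-1})_{ii}$ can be found in polynomial time.
\end{proposition}

\begin{proof}
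Start with $S=\emptyset$. We keep $A:=(H+\diag(a))_{V\setminus S}$ positive definite and never increase
$$
\Psi:=c(S)+\sum_{i\notin S}c_ia_i(A^{-1})_{ii}.
$$
Choose $v\notin S$ with $a_v>0$. Let $A'$ be $A$ without row and column $v$, and let $h$ be the column $v$ of $A$ without its diagonal entry. Put $u:=A'^{-1}h$ and $s:=h_{vv}-h^Tu$. Then $s+a_v>0$, and block inversion gives
$$
\Psi=\Psi_0+\frac{c_va_v+b}{s+a_v},\qquad b:=\sum_{i\notin S\cup\{v\}}c_ia_iu_i^2\geq0,
$$
where $\Psi_0$ does not depend on $a_v$. Moving $v$ to $S$ gives the value $\Psi_0+c_v$. We do so if $b\geq c_vs$. Otherwise $s>0$, and we put $a_v:=0$. This keeps $A$ positive definite and gives the value $\Psi_0+b/s\leq\Psi$. After at most $|V|$ steps, $a$ vanishes outside $S$.
\end{proof}

\subsection*{Two families of tests}

By \eqref{cover}, a greedy choice of indices decreases $D$ geometrically. This alone does not give \eqref{rho}, because a very small value of $D$ may still be expensive to remove. We will instead run the greedy method on a lowered matrix $H-\gamma\diag(\xi)$. The lowering creates a margin that controls the inverse in Proposition~\ref{propRound}.

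The difficulty is to choose $\xi$ so that \eqref{cover} survives the lowering. Suppose that a fractional vector $p$ gives total mass at least one to every two adjacent cells of Example~\ref{exCells}. The cells of mass at least $\frac12$ form a vertex cover, so $\xi$ should be large on them and small on the lighter cells. We now express this rule for an arbitrary Z-matrix.

Fix $p\in\R^V$ with $p>0$, fix $0<\delta\leq\frac1{24}$, and put
$$
\mu:=\tfrac12-3\delta,\qquad\beta:=\frac{\delta^2}2,\qquad K:=\frac5\delta,\qquad L:=\frac4{\delta^3},\qquad\gamma:=\frac{\delta^5}{16}.
$$
For $\xi\geq0$ write $\Xi(y):=\sum_i\xi_iy_i^2$. A \emph{test} is an inequality $\ell(\xi)\geq0$, affine in $\xi$, of one of two kinds.
\begin{itemize}
\item
A \emph{pivot test} is given by an index $v$ and a vector $y\geq0$. Here
$$
\ell(\xi):=q(y)+\Xi(y)-\frac{\xi_vy_v^2}{Lp_v}.
$$
\item
A \emph{light test} is given by a vector $y\geq0$ and by vectors $\varphi^v\in[0,1]^V$ with $\varphi^v_v=0$, $v\in V$, such that
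\begin{align}\label{light}
\sum_vp_v\big(1-(\varphi^v_i)^2\big)\leq\mu\quad\text{whenever }y_i>0.
\end{align}
Here
$$
\ell(\xi):=q(y)+K\sum_vp_vE_y(\varphi^v)-\beta\,\Xi(y).
$$
\end{itemize}
In both cases we call $y$ the vector of the test. Multiplying $y$ by $\sqrt\lambda$ multiplies $\ell$ by $\lambda$.

The following proposition is the main step. It shows that contradictory tests reveal a violated inequality \eqref{cover}. Its starting point \eqref{ims} is a discrete IMS localization formula \cite{CycFro1987}.

\begin{proposition}\label{propCut}
Let $\ell_a$ be finitely many tests with vectors $y^a$. Suppose that in $\sum_a\ell_a$ every $\xi_i$ has a nonpositive coefficient. Put $\sigma:=\sum_a\ell_a(0)$ and $r_i:=\big(\sum_a(y^a_i)^2\big)^{1/2}$. Then
$$
\sum_vp_vg_v(r)\leq D(r)+\sigma/2.
$$
\end{proposition}

\begin{proof}
Indices with $r_i=0$ have $g_i(r)=\kappa_i=0$ and do not contribute to $E_r$, so we work on the support of $r$. There $\chi_i:=(y^a_i/r_i)_a$ is a nonnegative unit vector, with entries $\chi^a_i$. Denote by $\varphi^{av}$ the vectors $\varphi^v$ of a light test $a$, and put $\varphi^{av}:=\one$ for a pivot test. Let $D:=D(r)$ and
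$$
\mathcal{E}:=\sum_{i<k}|h_{ik}|r_ir_k\|\chi_i-\chi_k\|^2,\qquad
\mathcal{W}:=\sum_a\sum_vp_vE_{y^a}(\varphi^{av}).
$$
Summing \eqref{ground} over the tests gives
\begin{align}\label{ims}
\sum_aq(y^a)=q(r)+\mathcal{E},\quad\text{whence}\quad\mathcal{E}+K\mathcal{W}=\sigma-q(r)\leq D+\sigma.
\end{align}
By \eqref{gain} and $z\leq r$, every $f\in[0,1]^V$ with $f_v=0$ satisfies
$$
g_v(r)\leq J(f):=\sum_i\kappa_i(1-f_i^2)+E_r(f).
$$
We choose such a vector $f^v$ for every $v$. Let $\pi_v$ be the norm of the part of $\chi_v$ that belongs to pivot tests. Let $t^v_i$ be the norm of the part of $\chi_i$ that belongs to pivot tests with index $v$. The assumption on the coefficient of $\xi_v$ implies
\begin{align}\label{coef}
\pi_v^2\leq\frac{(t^v_v)^2}{Lp_v}+\beta.
\end{align}

\emph{Indices with $\pi_v>\delta$.}
Here \eqref{coef} gives $(t^v_v)^2>\beta Lp_v=2p_v/\delta$. The function $F(t):=\clip(\sqrt2(1-t))$ is $\sqrt2$-Lipschitz. It satisfies $1-F(t)^2\leq2t^2$ for $t\geq0$, because $2t^2+2(1-t)^2\geq1$. For $f^v_i:=F(t^v_i/t^v_v)$ we get
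$$
p_vJ(f^v)\leq\delta\Big(\sum_i\kappa_i(t^v_i)^2+E_r(t^v)\Big).
$$
Since $\sum_v(t^v_i)^2\leq1$ and $\sum_v(t^v_i-t^v_k)^2\leq\|\chi_i-\chi_k\|^2$, these indices contribute at most $\delta(D+\mathcal{E})$ to $\sum_vp_vg_v(r)$.

\emph{Indices with $\pi_v\leq\delta$.}
Put
$$
\nu^v_i:=\Big(\sum_a(\varphi^{av}_i\chi^a_i)^2\Big)^{1/2},\qquad f^v_i:=\clip\Big(\frac{\nu^v_i-\delta}{1-\delta}\Big).
$$
We have $\nu^v_v=\pi_v$, so $f^v_v=0$. Further, $f^v_i\leq\nu^v_i$ and $1-f^v_i\leq(1-\nu^v_i)/(1-\delta)$, and the map $\nu^v_i\mapsto f^v_i$ is $(1-\delta)^{-1}$-Lipschitz. Hence $J(f^v)\leq J(\nu^v)/(1-\delta)^2$. By \eqref{light},
\begin{align}\label{mass}
\sum_vp_v\sum_i\kappa_i\big(1-(\nu^v_i)^2\big)
=\sum_i\kappa_i\sum_a(\chi^a_i)^2\sum_vp_v\big(1-(\varphi^{av}_i)^2\big)\leq\mu D.
\end{align}

To bound $E_r(\nu^v)$, fix a pair $i<k$. For each test $a$ select that one of the indices $i,k$ at which $\chi^a$ is larger, breaking ties arbitrarily. Let $\Phi_v$ be the diagonal matrix whose entry $a$ is the value of $\varphi^{av}$ at the selected index. By the triangle inequality, the errors $\epsilon_i:=\big|\nu^v_i-\|\Phi_v\chi_i\|\big|$ and $\epsilon_k:=\big|\nu^v_k-\|\Phi_v\chi_k\|\big|$ satisfy
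\begin{align}\label{freeze}
\epsilon_i^2+\epsilon_k^2\leq\sum_a\min\{\chi^a_i,\chi^a_k\}^2(\varphi^{av}_i-\varphi^{av}_k)^2
\leq\sum_a\chi^a_i\chi^a_k(\varphi^{av}_i-\varphi^{av}_k)^2.
\end{align}
Let $s:=\|\chi_i+\chi_k\|$, $u:=(\chi_i+\chi_k)/s$ and $b_v:=\|\Phi_vu\|^2$. The unit vector $u$ is orthogonal to $\chi_i-\chi_k$, and $\|(\Phi_v^2-b_vI)u\|^2\leq b_v-b_v^2$ since $\Phi_v^4\preceq\Phi_v^2$. Therefore
$$
\big|\|\Phi_v\chi_i\|^2-\|\Phi_v\chi_k\|^2\big|
=s\,\big|(\chi_i-\chi_k)^T(\Phi_v^2-b_vI)u\big|
\leq s\,\|\chi_i-\chi_k\|\sqrt{b_v(1-b_v)}.
$$
As $\|\Phi_v\chi_i\|+\|\Phi_v\chi_k\|\geq s\sqrt{b_v}$, it follows that
\begin{align}\label{sphere}
\big(\|\Phi_v\chi_i\|-\|\Phi_v\chi_k\|\big)^2\leq(1-b_v)\|\chi_i-\chi_k\|^2.
\end{align}
(For $b_v=0$ the left-hand side is zero.) If $u_a>0$, then $y^a$ is positive at the selected index. Hence \eqref{light} gives $\sum_vp_v(1-b_v)\leq\mu$. Now we use
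$$
(\nu^v_i-\nu^v_k)^2\leq(1+\delta)\big(\|\Phi_v\chi_i\|-\|\Phi_v\chi_k\|\big)^2+2(1+1/\delta)(\epsilon_i^2+\epsilon_k^2),
$$
substitute \eqref{freeze} and \eqref{sphere}, multiply by $p_v|h_{ik}|r_ir_k$ and sum. The result is
\begin{align}\label{energy}
\sum_vp_vE_r(\nu^v)\leq(1+\delta)\mu\,\mathcal{E}+2(1+1/\delta)\mathcal{W}.
\end{align}

Adding both kinds of indices and using \eqref{mass} and \eqref{energy}, we obtain
$$
\sum_vp_vg_v(r)\leq\Big(\delta+\frac{(1+\delta)\mu}{(1-\delta)^2}\Big)(D+\mathcal{E})+\frac{2(1+1/\delta)}{(1-\delta)^2}\,\mathcal{W}
\leq\tfrac12(D+\mathcal{E}+K\mathcal{W}).
$$
By \eqref{ims}, this is at most $D+\sigma/2$.
\end{proof}

\subsection*{The lowered matrix}

Next we show that a vector $\xi$ passing the light tests preserves \eqref{cover} up to a factor close to two. Denote by $q^\tau$, $D^\tau$ and $g^\tau_v$ the quantities belonging to the matrix $H-\tau\diag(\xi)$. The form $E_z$ does not depend on $\tau$.

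\begin{proposition}\label{propLow}
Let $\xi\geq0$, $r\geq0$, and let $N$ be a positive integer. In time polynomial in $N$ and in the size of the data, one can construct $N$ light tests with the following property. If $\xi$ satisfies these tests, and \eqref{cover} holds for $H$ and $r$, then
$$
\sum_vp_vg^\gamma_v(r)\geq\big(\tfrac12-5\delta\big)D^\gamma(r)-\frac\gamma N\,\Xi(r)\sum_vp_v.
$$
\end{proposition}

\begin{proof}
Put $G^\tau:=\sum_vp_vg^\tau_v(r)$. Let $z^\tau$ and $z^{\tau v}$ be the greatest elements from Proposition~\ref{propD}(a) that attain $D^\tau(r)$ and $D^\tau(r^{\{v\}})$. Then $z^{\tau v}\leq z^\tau$.

\emph{Monotonicity.}
Let $\tau\leq\tau'$, $z:=z^\tau$ and $y:=z^{\tau'v}$. By \eqref{submod} and $\Xi(y)\leq\Xi(y\vee z)$,
$$
-q^\tau(z)-q^{\tau'}(y)\leq-q^\tau(y\wedge z)-q^{\tau'}(y\vee z)\leq D^\tau(r^{\{v\}})+D^{\tau'}(r).
$$
This says that $g^\tau_v(r)\leq g^{\tau'}_v(r)$. Hence $G^\tau$ is nondecreasing in $\tau$.

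\emph{The test for a given $\tau\in[0,\gamma]$.}
Let $z:=z^\tau$ and $f^v:=z^{\tau v}/z$, where $0/0:=0$. The case of equality in \eqref{gain} gives $E_z(f^v)\leq g^\tau_v(r)$. Define
$$
\varphi^v_i:=\frac{2f^v_i}{1+(f^v_i)^2},\quad
\psi^v_i:=\frac{1-(f^v_i)^2}{1+(f^v_i)^2},\quad
s_i:=\sum_vp_v(\psi^v_i)^2,\quad
\theta_i:=\clip\Big(\frac{\mu-s_i}\delta\Big).
$$
Since $(\varphi^v_i)^2+(\psi^v_i)^2=1$, the vectors $y:=z\theta$ and $\varphi^v$ form a light test.

The map $f^v_i\mapsto(\varphi^v_i,\psi^v_i)$ is $2$-Lipschitz, so $E_z(\varphi^v)+E_z(\psi^v)\leq4g^\tau_v(r)$. The number $\theta_i$ is a $(\sqrt2/\delta)$-Lipschitz function of $\sqrt{s_i}$, so $E_z(\theta)\leq2\delta^{-2}\sum_vp_vE_z(\psi^v)$. By \eqref{ground} for the lowered matrix, $q(y)\leq E_z(\theta)+\tau\Xi(y)$. Notice that $\tau\leq\beta/2$, $K\leq2\delta^{-2}$ and $y\leq z$. Thus, if $\xi$ satisfies the test, then
$$
\frac\beta2\,\Xi(y)\leq E_z(\theta)+K\sum_vp_vE_z(\varphi^v)\leq\frac8{\delta^2}\,G^\tau,
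$$
that is, $\Xi(y)\leq32\delta^{-4}G^\tau$. For every $i$ we have
$$
\sum_vp_v\big(1-(f^v_i)^2\big)\geq s_i\geq\mu-\delta-\tfrac12\theta_i^2,
$$
because $s_i>\mu-\delta$ unless $\theta_i=1$. Multiplying by $\xi_iz_i^2$ and summing, we get
\begin{align}\label{deriv}
\sum_vp_v\big(\Xi(z^\tau)-\Xi(z^{\tau v})\big)\geq(\mu-\delta)\,\Xi(z^\tau)-16\delta^{-4}G^\gamma.
\end{align}

\emph{Summation over $\tau$.}
Put $h:=\gamma/N$ and take the tests for $\tau=h,2h,\dots,Nh$. Below, $\sum_\tau$ runs over these values. Comparing maximizers gives $h\,\Xi(z^{\tau-h})\leq D^\tau(r)-D^{\tau-h}(r)\leq h\,\Xi(z^\tau)$, and likewise for $r^{\{v\}}$. Consequently,
\begin{align*}
h\sum_\tau\Xi(z^\tau)-h\,\Xi(r)\leq D^\gamma(r)-D^0(r)&\leq h\sum_\tau\Xi(z^\tau),\\
D^\gamma(r^{\{v\}})-D^0(r^{\{v\}})&\leq h\sum_\tau\Xi(z^{\tau v}).
\end{align*}
Together with \eqref{deriv} and $16\delta^{-4}\gamma=\delta$, this yields
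$$
G^\gamma-G^0\geq(\mu-\delta)\big(D^\gamma(r)-D^0(r)\big)-\delta G^\gamma-h\,\Xi(r)\sum_vp_v.
$$
It remains to use $G^0\geq D^0(r)\geq0$ and $(\mu-\delta)/(1+\delta)\geq\frac12-5\delta$.
\end{proof}

\subsection*{The algorithm}

We return to the matrices $H^1,\dots,H^m$ and costs $c>0$. Given $p\in\R^n$ with $p>0$, put $C:=c^Tp$ and $N:=\lceil2L\Delta n/\delta\rceil$. The set $S_0:=\{v:\ p_v>\mu\}$ is selected at once, and \emph{its indices are removed from all $H^j$ and $V_j$}. Algorithm~\ref{alg} then takes vectors $\xi^j\geq0$ indexed by $V_j$. It first selects indices that serve all the matrices together, and then repairs each matrix separately. This two-phase outline is that of \cite{CheQua2019} for linear constraints. A subscript $j$ marks the quantities belonging to $H^j$ and $\xi^j$.

\begin{algorithm}[ht]
\caption{(Greedy selection and repair.)}\label{alg}
\begin{algorithmic}[1]
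\STATE
for every $j$, put $M^j:=H^j+\diag(\xi^j)$; stop unless $M^j\succ0$ and $\xi^j_v(M^j)^{-1}_{vv}\leq Lp_v$ for all $v\in V_j$;
\STATE
choose powers of two $r^j_v$ such that $c_v(M^j)^{-1}_{vv}\leq(r^j_v)^2\leq4c_v(M^j)^{-1}_{vv}$;
\STATE
define $F(S):=\sum_jD^\gamma_j((r^j)^S)$ and put $S:=\emptyset$;
\WHILE{$F(S)>\gamma C$}
\STATE
for every $j$, check \eqref{cover} and the $N$ tests of Proposition~\ref{propLow} for $H^j$, $\xi^j$ and $(r^j)^S$; stop if one of them is violated;
\STATE
add to $S$ an index $v$ maximizing $\big(F(S)-F(S\cup\{v\})\big)/c_v$;
\ENDWHILE
\STATE
for every $j$, compute $a^j$ by Proposition~\ref{propD}(b) for $H^j-\gamma\diag(\xi^j)$ and $(r^j)^S$;
\STATE
for every $j$, compute $S_j$ by Proposition~\ref{propRound} for $H^j_{V_j\setminus S}$ and $a^j$;
\RETURN $S_0\cup S\cup S_1\cup\dots\cup S_m$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{propAlg}
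Algorithm~\ref{alg} runs in time polynomial in $1/\delta$ and in the size of the data. It yields one of the following:
\begin{enumerate}[(i)]
\item
a set admissible for all the matrices, of cost at most
$\displaystyle\Big(5+\frac{2+2\ln(512\Delta\delta^{-8})}{1-12\delta}\Big)C$;
\item
an inequality \eqref{cover} for some $H^j$ that is violated by $p$;
\item
a test $\ell$ for some $H^j$, with a nonzero vector, such that $\ell(\xi^j)\leq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $M^j$ is not positive definite, Gaussian elimination finds $y\neq0$ with $y^TM^jy\leq0$, and any pivot test with vector $|y|$ gives (iii). If $\xi^j_v(M^j)^{-1}_{vv}>Lp_v$, we take the pivot test with index $v$ and vector $(M^j)^{-1}e_v$. A stop in line 5 gives (ii) or (iii). Suppose that no stop occurs.

By lines 1 and 2, $\sum_j\Xi_j(r^j)\leq4L\Delta C$. Since $M^j\succ0$, we have $D^\gamma_j(r^j)\leq(1+\gamma)\Xi_j(r^j)$, and so $F(\emptyset)\leq8L\Delta C$. Sum Proposition~\ref{propLow} over $j$. As $\sum_{v\in V_j}p_v\leq n/2$, the error terms add up to at most $\delta\gamma C$, which inside the loop is less than $\delta F(S)$. Hence
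$$
\sum_vp_v\big(F(S)-F(S\cup\{v\})\big)\geq\lambda F(S),\qquad\lambda:=\tfrac12-6\delta.
$$
The index chosen in line 6 is therefore new and satisfies $0\leq F(S\cup\{v\})\leq(1-\lambda c_v/C)F(S)$. So the last chosen index costs at most $C/\lambda$. The preceding ones cost together at most $(C/\lambda)\ln(8L\Delta/\gamma)$, and $8L/\gamma=512\delta^{-8}$.

Now fix $j$, and let $T:=V_j\setminus S$ and $A:=H^j_T+\diag(a^j)$. We have $A\succeq\gamma\diag(\xi^j)_T$ and $A\succeq H^j_T$, whence $(1+\gamma)A\succeq\gamma M^j_T\succ0$. Thus Proposition~\ref{propRound} applies, and
$$
c_v(A^{-1})_{vv}\leq\frac2\gamma\,c_v(M^j_T)^{-1}_{vv}\leq\frac2\gamma\,c_v(M^j)^{-1}_{vv}\leq\frac2\gamma(r^j_v)^2.
$$
It follows that $\sum_jc(S_j)\leq(2/\gamma)F(S)\leq2C$. Finally, $c(S_0)\leq C/\mu\leq3C$.
\end{proof}

It remains to find $p$ and the vectors $\xi^j$. We use the round-or-cut scheme of Carr et al.\ \cite{CarFle2000} twice. It rests on the central-cut ellipsoid method \cite[Theorem 3.2.1]{GroLov1988}, in the following form. Given a box in $\R^k$ and $\eps>0$, the method makes queries whose number and encoding lengths are polynomial in $k$, $\log(1/\eps)$ and the encoding length of the box. Suppose that each query is answered by a closed half-space that does not contain it in its interior. Then the intersection of these half-spaces with the box contains no cube of side $\eps$.

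\begin{theorem}\label{thmMain}
Let rational symmetric Z-matrices $H^j$ be indexed by sets $V_j\subseteq\{1,\dots,n\}$, with each index in at most $\Delta$ of these sets, and let $c\geq0$ be rational. A deterministic polynomial time algorithm finds a set admissible for all $H^j$ whose cost is at most $\rho(\Delta)$ times the minimum, with $\rho$ as in \eqref{rho}. The same holds for branching sets, and the algorithm also returns the corresponding scaling vectors.
\end{theorem}

\begin{proof}
By Proposition~\ref{propAdm} and the remark after it, it suffices to treat admissible sets. Select the indices of zero cost and clear denominators. We may then assume that the matrices are integral, that the costs are positive integers, and that an optimal set $O$ is nonempty. Put $\delta:=1/(24+\lceil\log_2\Delta\rceil)$ and $\eta:=\delta/(2c^T\one)$.

Let $\Lambda\geq1$ be an integer bounding the spectral norms of all $H^j$, and put $\omega:=\Lambda^{-n}$. A positive definite principal submatrix has determinant at least one, so its eigenvalues are at least $\omega$. By Proposition~\ref{propD}(c), the indicator vector $\one_O$ satisfies \eqref{cover} for every principal submatrix of $H^j$ or of $H^j-\omega I$. We call these inequalities \emph{cuts}.

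\emph{The search for $\xi$.}
We claim that for $p\geq\eta\one$ one can find in polynomial time either a set as in Proposition~\ref{propAlg}(i) or a cut violated by $p$. Remove $S_0$, and keep a list of tests. At the start it contains, for each $j$ and $i\in V_j$, the light test with $y=e_i$ and $\varphi^v=\one-e_v$. It satisfies \eqref{light} because $p_i\leq\mu$, and it reads $\beta\xi^j_i\leq h^j_{ii}$. Together with $\xi\geq0$, these tests confine $\xi=(\xi^1,\dots,\xi^m)$ to the box with sides $[0,\Lambda/\beta]$.

Run the ellipsoid method on this box with $\eps:=\omega\eta/2$. A query violating nonnegativity or an initial test is answered by that inequality. Any other query is passed to Algorithm~\ref{alg}. Outcomes (i) and (ii) settle the claim. In outcome (iii), we add the test to the list and use it as the answer; if the test is constant in $\xi$, we end the run.

Suppose that the run ends without (i) or (ii). Then the system
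$$
\xi\geq0,\qquad\ell_a(\xi)\geq\tfrac\omega2\|y^a\|^2\quad\text{for all listed tests }a
$$
is infeasible. This is clear if a constant test ended the run. Otherwise, notice that increasing the entries of $\xi$ by at most $\eps$ lowers $\ell_a$ by at most $(\eps/\eta)\|y^a\|^2$. A solution would thus give a cube of side $\eps$ satisfying all the answers.

Each test involves only one $\xi^j$, so the subsystem for some $j$ is infeasible. By Farkas' lemma and linear programming, we find $\lambda_a\geq0$ such that $\sum_a\lambda_a\ell_a$ has nonpositive coefficients of $\xi^j$ and
$$
\sum_a\lambda_a\ell_a(0)<\frac\omega2\sum_a\lambda_a\|y^a\|^2=\frac\omega2.
$$
Apply Proposition~\ref{propCut} to the matrix $H^j-\omega I$ and the tests with vectors $\sqrt{\lambda_a}\,y^a$. The change of the matrix preserves the coefficients of $\xi^j$ and gives $\sigma<-\omega/2$. So $p$ violates \eqref{cover} by more than $\omega/4$ at the unit vector $r$ with $r_i^2=\sum_a\lambda_a(y^a_i)^2$. For this matrix, $D$ is $4(\Lambda+1)$-Lipschitz on nonnegative vectors of norm at most two. Rounding $r$ to polynomially many digits therefore gives a rational violated cut, which proves the claim.

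\emph{The search for $p$.}
For an integer $B\geq1$, run the ellipsoid method on $[\eta,2]^n$ with $\eps:=\eta$. Answer a query by a bound of the box or by $c^Tp\leq B+\delta$ if one of them is violated. Otherwise apply the claim, and end with success if it gives a set. Cuts have nonnegative coefficients. Hence, if $B\geq c(O)$, the cube $\one_O+[\eta,2\eta]^n$ satisfies all the answers, and the run succeeds.

Binary search on $\{1,\dots,c^T\one\}$ finds a successful $B$ such that $B=1$ or the run for $B-1$ fails. Then $B\leq c(O)$, and the set obtained has cost at most
$$
(1+\delta)\Big(5+\frac{2+2\ln(512\Delta\delta^{-8})}{1-12\delta}\Big)c(O).
$$
Since $\delta\ln\Delta\leq1$, the factor has the form \eqref{rho}.
\end{proof}

The theorem is not limited to Hessians. Let $A^1,\dots,A^\Delta$ be adjacency matrices of undirected networks with nonnegative weights on common vertices, and take $H^j:=t_jI-A^j$. We then obtain a vertex set whose removal brings every spectral radius below its threshold $t_j$, at cost within $\rho(\Delta)$ of the optimum.

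\subsection*{Subdivision of the box}

For a given tolerance, the same algorithm decides how often each side should be bisected. Let $\mathcal{N}(\eps)$ be the least number of sub-boxes that cover $[\underline{x},\overline{x}]$ so that, on each of them, every $H^j$ has a scaling vector with separation distance at most $\eps$. The sub-boxes may have any side lengths, and each may use its own scaling vectors.

\begin{corollary}\label{corGrid}
Let the data and $\eps>0$ be rational, and let $\underline{x}<\overline{x}$. In polynomial time one can compute integers $k_i\geq0$ and one scaling vector for each $H^j$ with the following property. The grid that divides the $i$th side into $2^{k_i}$ equal parts has at most $\mathcal{N}(\eps/(4n))^{\rho(\Delta)}$ boxes, and all separation distances on them are at most $\eps$.
\end{corollary}

\begin{proof}
Let $r$ be the vector of radii of the box, $\mathcal{N}:=\mathcal{N}(\eps/(4n))$ and $a_{ik}:=4^k\eps/(nr_i^2)$. Call $(k_1,\dots,k_n)$ good if $M^j:=H^j+2\diag(a_{ik_i}:i\in V_j)\succ0$ for all $j$. In this case the scaling $(M^j)^{-1}\one$ gives $\alpha_i\leq a_{ik_i}$, so the separation distances on the grid are at most $\eps$.

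Some box of an optimal cover has relative widths $w_i\leq1$ with $\prod_iw_i\geq1/\mathcal{N}$. Its parameters satisfy $\alpha_iw_i^2r_i^2\leq\eps/(4n)$, whence $\alpha_i<a_{ik_i}$ for $k_i:=\lfloor\log_2(1/w_i)\rfloor$. Since $H^j+2\diag(\alpha)\succeq0$ by \eqref{ground}, this vector is good, and $\sum_ik_i\leq\log_2\mathcal{N}$. A fine enough grid with $d=\one$ provides a polynomial upper bound $\bar k$ on $\log_2\mathcal{N}$.

Introduce new indices $(i,k)$ of cost $k$ for $1\leq k\leq\bar k$, and give the original indices a cost exceeding $\rho(\Delta)\bar k$. Define $R_{ik}>0$ by $R_{ik}+\dots+R_{i\bar k}=1/(2a_{ik}-2a_{i0})$. Add to the quadratic form of $H^j$ the terms
$$
2a_{i0}y_i^2+\sum_{k=1}^{\bar k}\frac{(y_{i,k+1}-y_{i,k})^2}{R_{ik}},\qquad i\in V_j,
$$
where $y_{i,\bar k+1}:=y_i$. We get Z-matrices with the same $\Delta$. Let $S$ consist of new indices, and let $k_i$ be the largest $k$ with $(i,k)\in S$, or zero if there is none. Minimizing the added terms over the new variables outside $S$ gives $2a_{ik_i}y_i^2$. Hence $S$ is admissible exactly when $(k_1,\dots,k_n)$ is good. Theorem~\ref{thmMain} now yields a good vector with $\sum_ik_i\leq\rho(\Delta)\log_2\mathcal{N}$.
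\end{proof}

\section{Optimality of the factor}

\subsection*{The leading constant}

We use two known gap problems.
\begin{itemize}
\item
There is a constant $C_0$ such that the following is NP-hard for every large fixed $\Delta$ \cite{Fei1998,Tre2001}. Given $k$ and a set cover instance with sets of size at most $\Delta$, distinguish between the existence of a cover by $k$ sets and every cover needing at least $(\ln\Delta-C_0\ln\ln\Delta)k$ sets.
\item
Under the Unique Games Conjecture, the following is NP-hard for every fixed $\eps>0$ \cite{KhoReg2008}. Given a graph on a vertex set $U$, distinguish between the existence of a vertex cover of size at most $(\frac12+\eps)|U|$ and every vertex cover having size at least $(1-\eps)|U|$. (Vertex weights are removed by the usual replication of vertices.)
\end{itemize}
The conjecture enters only through the second problem. Unconditional hardness of vertex cover below the factor two has recently been announced \cite{Ope2026}; we do not rely on it.

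\begin{theorem}\label{thmHard}
Assume the Unique Games Conjecture. There is a constant $C_1$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to approximate the smallest branching set within the factor $2\ln\Delta-C_1\ln\ln\Delta$. This holds for unit costs and for quadratic functions whose Hessians are Z-matrices.
\end{theorem}

\begin{proof}
Reduce one formula to both gap problems, with $\eps:=1/\Delta$, and put $h:=\ln\Delta-C_0\ln\ln\Delta$. We may assume that every element lies in some set and that there are at most $\Delta k$ elements, since otherwise no cover by $k$ sets exists.

The variables are the pairs $(u,s)$ of a vertex $u$ and a set $s$. For each element $e$, take the quadratic function of Example~\ref{exCells} with the cells $C_u=\{(u,s):\ e\in s\}$. The variable $(u,s)$ occurs in $|s|\leq\Delta$ functions. For a set $S$ of variables, put $S_u:=\{s:\ (u,s)\in S\}$. Then $S$ is a branching set exactly when, for each element $e$, the vertices $u$ such that $S_u$ covers $e$ form a vertex cover.

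If the formula is satisfiable, the product of a small vertex cover and a small set cover is a branching set of size at most $(\frac12+\eps)|U|k$.

Suppose that it is not satisfiable, and let $S$ be a branching set. Let $n_u$ be the number of elements not covered by $S_u$. Then $|S_u|+n_u\geq hk$. Each element is uncovered for at most $\eps|U|$ vertices, so $\sum_un_u\leq\eps|U|\Delta k=|U|k$. Hence $|S|\geq(h-1)|U|k$. The ratio of the two bounds is
$$
\frac{h-1}{\frac12+\frac1\Delta}=2\ln\Delta-O(\ln\ln\Delta).\qedhere
$$
\end{proof}

\subsection*{The exact convexity test}

One might hope for a similar guarantee when all convexifying vectors $\alpha$ are allowed, and not only those of the form \eqref{alpha}. This fails already for one function. The reduction follows the one used for sparse solutions of linear equations \cite{AroBab1997}.

\begin{proposition}\label{propExact}
For a rational symmetric matrix $Q$, it is NP-hard to approximate within any constant factor the least number of nonzero entries of a vector $\alpha\geq0$ with $Q+2\diag(\alpha)\succeq0$. This holds even if $Q$ has only one negative eigenvalue.
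\end{proposition}

\begin{proof}
For every constant $t$, it is NP-hard to distinguish set systems with an exact cover by $k$ sets from those in which every cover has at least $tk$ sets \cite{AroBab1997,BelGol1993}. Let $A$ be the element--set incidence matrix, with $n$ columns. We may assume that $Aw=\one$ is solvable. Let $w$ be its solution of least norm, let $\Pi$ be the orthogonal projection onto the kernel of $A$, and put $Q:=2n\Pi-ww^T$.

If $\zeta$ is the indicator vector of an exact cover, then $w=\zeta-\Pi\zeta$. Thus
$$
(w^Ty)^2\leq2(\zeta^Ty)^2+2(\zeta^T\Pi y)^2\leq2n\sum_i\zeta_iy_i^2+2n\,y^T\Pi y,
$$
and $\alpha:=n\zeta$ is feasible. Conversely, suppose that the sets in the support of $\alpha$ miss an element, and let $y^T$ be its row of $A$. Then $\Pi y=0$, $w^Ty=1$ and $y^T(Q+2\diag(\alpha))y=-1$. So the support of every feasible $\alpha$ is a cover.
\end{proof}

\section{Conclusion}

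We chose the scaling vectors of the $\alpha$BB method so as to minimize the cost of the branching variables, for fixed interval Hessians. The problem can be approximated within $(2+o(1))\ln\Delta$ in polynomial time. Under the Unique Games Conjecture, the constant two is best possible as $\Delta$ grows, unless $\mathrm{P}=\mathrm{NP}$. The guarantee depends on the sign pattern that Gerschgorin's theorem imposes, and it is lost for the exact convexity test.

The result is sharp only in its leading term. Our additive constant is large, and we did not determine the best factor for a small fixed $\Delta$. The algorithm uses two nested ellipsoid methods and is not meant for implementation in this form. A direct construction of the vectors $p$ and $\xi^j$ would be the main step towards a practical method.

\begin{thebibliography}{99}
\small

\bibitem{AdjDal1998}
C.~S. Adjiman, S.~Dallwig, C.~A. Floudas, and A.~Neumaier.
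A global optimization method, $\alpha$BB, for general twice-differentiable constrained NLPs -- I. Theoretical advances.
{\em Comput. Chem. Eng.}, 22(9):1137--1158, 1998.

\bibitem{AndMar1995}
I.~P. Androulakis, C.~D. Maranas, and C.~A. Floudas.
$\alpha$BB: A global optimization method for general constrained nonconvex problems.
{\em J. Glob. Optim.}, 7(4):337--363, 1995.

\bibitem{AroBab1997}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk.
The hardness of approximate optima in lattices, codes, and systems of linear equations.
{\em J. Comput. Syst. Sci.}, 54(2):317--331, 1997.

\bibitem{BatSpi2012}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
{\em SIAM J. Comput.}, 41(6):1704--1721, 2012.

\bibitem{BelGol1993}
M.~Bellare, S.~Goldwasser, C.~Lund, and A.~Russell.
Efficient probabilistically checkable proofs and applications to approximation.
In {\em Proc. STOC}, pages 294--304, 1993.

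\bibitem{BerPle1994}
A.~Berman and R.~J. Plemmons.
{\em Nonnegative Matrices in the Mathematical Sciences}.
SIAM, Philadelphia, 1994.

\bibitem{BerGle2014}
T.~Berthold and A.~M. Gleixner.
Undercover: a primal MINLP heuristic exploring a largest sub-MIP.
{\em Math. Program.}, 144:315--346, 2014.

\bibitem{CarFle2000}
R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips.
Strengthening integrality gaps for capacitated network design and covering problems.
In {\em Proc. SODA}, pages 106--115, 2000.

\bibitem{ChaChe2025}
K.~Chandrasekaran, C.~Chekuri, and S.~Kulkarni.
On deleting vertices to reduce density in graphs and supermodular functions.
arXiv:2503.08828, 2025.

\bibitem{CheQua2019}
C.~Chekuri and K.~Quanrud.
On approximating (sparse) covering integer programs.
In {\em Proc. SODA}, pages 1596--1615, 2019.

\bibitem{ClaHou2018}
A.~Clark, Q.~Hou, L.~Bushnell, and R.~Poovendran.
Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach.
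{\em Automatica}, 95:446--454, 2018.

\bibitem{CotVei1972}
R.~W. Cottle and A.~F. Veinott, Jr.
Polyhedral sets having a least element.
{\em Math. Program.}, 3:238--249, 1972.

\bibitem{CycFro1987}
H.~L. Cycon, R.~G. Froese, W.~Kirsch, and B.~Simon.
{\em Schr\"odinger Operators}.
Springer, Berlin, 1987.

\bibitem{DerKha2020}
M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney.
Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method.
In {\em Proc. NeurIPS}, 2020.

\bibitem{EppPis1997}
T.~G.~W. Epperly and E.~N. Pistikopoulos.
A reduced space branch and bound algorithm for global optimization.
{\em J. Glob. Optim.}, 11(3):287--311, 1997.

\bibitem{Fei1998}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
{\em J. ACM}, 45(4):634--652, 1998.

\bibitem{GroLov1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
{\em Geometric Algorithms and Combinatorial Optimization}.
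Springer, Berlin, 1988.

\bibitem{Hla2015}
M.~Hlad\'{\i}k.
On the efficient Gerschgorin inclusion usage in the global optimization $\alpha$BB method.
{\em J. Glob. Optim.}, 61(2):235--253, 2015. arXiv:1307.2786.

\bibitem{KhoReg2008}
S.~Khot and O.~Regev.
Vertex cover might be hard to approximate to within $2-\eps$.
{\em J. Comput. Syst. Sci.}, 74(3):335--349, 2008.

\bibitem{KimKoj2003}
S.~Kim and M.~Kojima.
Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations.
{\em Comput. Optim. Appl.}, 26(2):143--154, 2003.

\bibitem{NerAdj2019}
D.~Nerantzis and C.~S. Adjiman.
Tighter $\alpha$BB relaxations through a refinement scheme for the scaled Gerschgorin theorem.
{\em J. Glob. Optim.}, 73(3):467--483, 2019.

\bibitem{Ope2026}
OpenAI.
The factor-two hardness threshold for vertex cover.
Preprint, \url{github.com/openai/math}, September 2026.

\bibitem{SahAdi2015}
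S.~Saha, A.~Adiga, B.~A. Prakash, and A.~K.~S. Vullikanti.
Approximation algorithms for reducing the spectral radius to control epidemic spread.
In {\em Proc. SIAM Int. Conf. on Data Mining}, 2015. arXiv:1501.06614.

\bibitem{SkjWes2014}
A.~Skj\"al and T.~Westerlund.
New methods for calculating $\alpha$BB-type underestimators.
{\em J. Glob. Optim.}, 58(3):411--427, 2014.

\bibitem{Tre2001}
L.~Trevisan.
Non-approximability results for optimization problems on bounded degree instances.
In {\em Proc. STOC}, pages 453--461, 2001.

\bibitem{Wol1982}
L.~A. Wolsey.
An analysis of the greedy algorithm for the submodular set covering problem.
{\em Combinatorica}, 2(4):385--393, 1982.

\bibitem{ZhoWan2021}
X.~Zhou, R.~Wang, W.~Li, and Z.~Zhang.
Maximizing the smallest eigenvalue of grounded Laplacian matrix.
arXiv:2110.12576, 2021.

\end{thebibliography}

\end{document}
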